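# Exact asymptotics for adaptive estimation of the $L_2$-error on Sobolev classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the realized error $m_N=\|\hat f_N-f\|_2$ in the Gaussian sequence model with known noise level. The estimator $\hat f_N$ must be rate optimal on Sobolev classes of regularity $s\le\bar s$, and it may be designed together with the estimate of its error. We find the best adaptive mean square accuracy, with its exact constant, in terms of the risk $R$ of $\hat f_N$ at $f=0$.

For $s<\bar s/2$, every error estimate whose accuracy at $f=0$ is $O(R)$ pays the $\log N$ price known for quadratic functionals. For $\bar s/2<s<\bar s$, the accuracy is polynomially better than for estimation of $\|f\|_2$, and the price falls to $\log\log N$. In this zone the matching lower bound holds outside a set of $s$ of vanishing measure. One procedure attains both bounds and keeps Pinsker's constant for $s<\bar s$.

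We also find the smallest excess over $m_N$ of an upper confidence bound on a known class, when the non-coverage probability tends to zero at most polynomially. For $s>1/2$ the results extend to equispaced regression on periodic Sobolev classes.

**Key-words:** Adaptive estimation, loss estimation, confidence intervals, exact constants

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is observed through

$$Y_i=f(i/N)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

with independent standard Gaussian $\varepsilon_i$. We mostly work with the sequence version of this model,

$$y_k=\theta_k+\sigma\xi_k,\qquad k\ge1,\quad \sigma=N^{-1/2},\tag{2}$$

where $\theta_k$ are the coefficients of $f$ in an orthonormal basis and the $\xi_k$ are independent standard Gaussian variables.

An adaptive estimator $\hat\theta$ comes with no indication of its own error $m_N=\|\hat\theta-\theta\|$. Juditsky and Lepski [14] proposed to accompany it with an estimate $\hat m_N$, or an upper confidence bound $\tau_N$, for this error. They judge both on a Sobolev class $\mathcal F(s,L)$ by

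$$r(\hat m_N;s,L)=\sup_{\theta\in\mathcal F(s,L)}\big[E_\theta(\hat m_N-m_N)^2\big]^{1/2}.\tag{3}$$

For $s$ below a chosen maximal regularity $\bar s$, they construct a rate adaptive $\hat\theta$ and an estimate $\hat m_N$ with accuracy, apart from a discretization term,

$$O\Big(\big(\sqrt{\log N}/N\big)^{2s/(4s+1)}\Big).\tag{4}$$

By analogy with the lower bound of Efromovich and Low [9] for quadratic functionals, they suggest that (4) is the optimal adaptive rate. However, $m_N$ depends on $\hat\theta$, which the statistician chooses. This leaves two questions:

1. Is (4) optimal when the pair $(\hat\theta,\hat m_N)$ is designed as a whole?
2. What is the smallest possible excess of a confidence bound $\tau_N$ over $m_N$?

The answers depend on the risk of $\hat\theta$ at zero. If $\hat\theta$ is rate optimal at regularity $\bar s$, then $E_0m_N^2\le R^2$ for some sequence

$$R=R_N=N^{-\bar s/(2\bar s+1)+o(1)}.\tag{5}$$

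We fix $\bar s>0$ and such a sequence throughout. On the ellipsoids $\sum k^{2s}\theta_k^2\le L^2$, the best accuracy turns out to be asymptotically $\sqrt{R^2+\psi^2}-R$, where

$$\psi^2\sim(4s+1)^{\frac{2s+1}{4s+1}}(2s+1)^{-\frac{2s}{4s+1}}L^{\frac2{4s+1}}\Big(\frac\lambda N\Big)^{\frac{4s}{4s+1}}\tag{6}$$

and $\lambda$ is given by the following table.

| Problem | $\lambda^2\sim$ | Scope of the lower bound |
|---|---|---|
| Adaptive $\hat m_N$, $s<\bar s/2$ | $\dfrac{4(\bar s-2s)}{(2\bar s+1)(4s+1)}\log N$ | every $s$, if $\hat m_N$ has accuracy $RN^{o(1)}$ at zero |
| Adaptive $\hat m_N$, $\bar s/2<s<\bar s$ | $2\log\log N$ | all $s$ outside a set of vanishing measure |
| Bound $\tau_N$ of level $1-\alpha$ on a known class, $s\le\bar s$ | $2\log(1/\alpha)$ | $\alpha\to0$ at most polynomially |

Thus (4) is of the right order below $\bar s/2$. Above $\bar s/2$, taking $R=N^{-\bar s/(2\bar s+1)}$, the order is

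$$N^{\bar s/(2\bar s+1)}\big(\sqrt{\log\log N}/N\big)^{4s/(4s+1)},$$

which is polynomially smaller than (4).

The polynomial gain has a simple cause: a small undetected energy $t$ changes an error of size $R$ by only about $t/(2R)$. The iterated logarithm requires a new device. In functional estimation, reacting to a false sign of roughness costs a power of $N$ in mean square. Thresholds of order $\sqrt{\log N}$ are therefore needed.

Our procedure reacts to weak signs of roughness by undersmoothing $\hat\theta$. Then $m_N$ and $\hat m_N$ grow together, and undetected energy matters less. The added variance is proportional to a truncated likelihood ratio, so its mean is negligible on smooth signals. We show that some such behaviour is necessary: if the error at zero exceeds $R$ only with polynomially small probability, the full logarithm must be paid.

The logarithmic price for quadratic functionals and norms is studied in [9], [17], [7] and [8]. Klemelä [16] obtained an exact constant for quadratic functionals on $\ell_4$-bodies. The iterated logarithm is familiar from adaptive *testing* (Spokoiny [21]). The constant in (6) is Ermakov's testing constant [10], and sharp adaptive tests are given in [11, Ch. 7] and [12]. All these results concern a target fixed in advance.

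The theory of confidence balls ([13], [2], [6], [20], [4]) determines the order of their radius and exhibits the same ratio two between regularities. The radius does not determine the excess $\tau_N-m_N$, which can be of much smaller order. Cai and Guo [5] give rates for loss estimation over classes of estimators in sparse regression. We know of no earlier exact constant, or iterated logarithm, for the criterion (3). Our comments on [14] refer to that report; we have not compared it with the later article [15].

Section 2 introduces the classes and the extremal problem behind (6), and Section 3 contains the lower bounds. The estimator and its confidence bound are constructed in Section 4, and the adaptive error estimate in Section 5. The proofs are in Section 6.

## 2 Sobolev classes and linear filters

Products of sequences are taken coordinatewise, and $\|\cdot\|$ is the $\ell_2$-norm. We write

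$$\ell=\log N,\qquad\delta=1/\log\log N,\qquad\rho_s=N^{-2s/(4s+1)}.$$

### 2.1 Classes and filters

Fix a nondecreasing sequence $(a_k)$ with $a_1=1$ and $k/2\le a_k\le k$, and put

$$\mathcal F(s,L)=\Big\{\theta:\ \sum a_k^{2s}\theta_k^2\le L^2\Big\}.$$

The choice $a_k=k$ gives the usual ellipsoids. The choice $a_k=2^j$ for $2^j<k\le2^{j+1}$ gives the wavelet bodies of [14].

For $\nu>0$ and $K\ge2$ define the filter

$$h_k^{\nu,K}=\big(1-(a_k/K)^\nu\big)_+ .$$

It is nondecreasing in $\nu$ and $K$, vanishes for $k\ge2K$, and is at least $1-2^{-\nu}$ for $k\le K/2$. For $\theta\in\mathcal F(s,L)$,

$$\sum(1-h_k^{s,K})^2\theta_k^2=\sum(1-h_k^{2s,K})\theta_k^2\le L^2K^{-2s}.\tag{7}$$

If $\nu$ and $\nu'$ have a common positive limit and $K'/K\to1$, the corresponding filters differ uniformly by $o(1)$. Hence

$$\|h^{\nu',K'}\|\sim\|h^{\nu,K}\|\asymp\sqrt K.\tag{8}$$

By Pinsker's theorem [18], the minimax quadratic risk on $\mathcal F(s,L)$ is asymptotically

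$$\mathcal P^2(s,L)=\min_{W\ge2}\big(\sigma^2\|h^{s,W}\|^2+L^2W^{-2s}\big)\asymp N^{-2s/(2s+1)}.$$

### 2.2 The undetectable energy

Define

$$\psi^2(s,L,\lambda)=\max\Big\{\|\theta\|^2:\ \theta\in\mathcal F(s,L),\ \sum\theta_k^4\le2\lambda^2\sigma^4\Big\}.\tag{9}$$

This is Ermakov's extremal problem [10]. We need its solution in the following form.

**Lemma 1** *Let $1\le\lambda\le\ell$. For large $N$ there is $K^\circ\asymp(N/\lambda)^{2/(4s+1)}$ such that, with $w^\circ=h^{2s,K^\circ}$, the maximum in (9) is attained at $(\theta_k^\circ)^2=\sqrt2\lambda\sigma^2w_k^\circ/\|w^\circ\|$, and*

$$\psi^2=\sqrt2\lambda\sigma^2\|w^\circ\|+L^2(K^\circ)^{-2s}\asymp\lambda\sigma^2\sqrt{K^\circ}\asymp(\lambda/N)^{4s/(4s+1)}.\tag{10}$$

*The bounds are uniform in $\lambda$ and for $s$ in compact subsets of $(0,\infty)$. If $a_k=k$, then (6) holds.*

The results are stated in terms of

$$g(u,t)=\sqrt{u^2+t}-u,\qquad\varphi(s,L,\lambda)=g\big(R,\psi^2(s,L,\lambda)\big),$$

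and of the two thresholds

$$\lambda_s^2=2\log\log N+2\log\big(1+\rho_s^2/R^2\big),\qquad z_\alpha^2=2\log(2/\alpha).\tag{11}$$

The ratio $\rho_s/R$ is polynomially large for $s<\bar s/2$ and polynomially small for $s>\bar s/2$. This gives the values of $\lambda$ in the table. In the first zone $\varphi\sim\psi$, and in the second $\varphi\sim\psi^2/(2R)$.

## 3 Lower bounds for error estimation

The procedures in this section are arbitrary and may be randomized.

**Assumption 1.** The estimator satisfies $E_0\|\hat\theta\|^2\le(1+o(1))R^2$.

**Theorem 1** *Let Assumption 1 hold, and let $L>0$.*

*(a) If $E_0(\hat m_N-m_N)^2\le R^2N^{o(1)}$, then for every $s<\bar s/2$,*

$$r(\hat m_N;s,L)\ge(1-o(1))\,\varphi(s,L,\lambda_s).$$

*(b) For any $\hat m_N$ and any $\kappa\in(0,1)$, the outer Lebesgue measure of*

$$\big\{s\in(\bar s/2,\bar s):\ r(\hat m_N;s,L)\le\kappa\,\varphi(s,L,\lambda_s)\big\}$$

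*tends to zero.*

The condition in (a) only asks that, at zero, $\hat m_N$ be not polynomially worse than the trivial estimate $\hat m_N=0$.

Applying (a) with $\bar s=2s'$ and $R=\rho_{s'}$ gives the following.

**Corollary 1** *Suppose that $E_0\|\hat\theta\|^2\le N^{-1+o(1)}$ and that $r(\hat m_N;s',L')\le\rho_{s'}N^{o(1)}$ for some $s',L'$. Then $r(\hat m_N;s,L)$ is at least of the order (4) for every $s<s'$ and $L>0$.*

The thresholding estimator of [14] satisfies the first condition. So the suggestion made there is correct as long as that estimator is kept fixed.

The next result shows that raising the error at zero to a fixed level $R$ does not remove the logarithm.

**Theorem 2** *Let $s\le\bar s$ and $L,p>0$. Suppose that*

$$P_0(\|\hat\theta\|>R)\le N^{-p},\qquad E_0(\hat m_N-m_N)^2\le N^{-p}\varphi^2(s,L,1).$$

*Then $r(\hat m_N;s,L)\ge(1-o(1))\,\varphi\big(s,L,\sqrt{2p\log N}\big)$.*

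The second condition holds for some $p>0$ whenever $\hat m_N$ has accuracy $N^{o(1)}\varphi(s',L',1)$ on one class with $s'>s$.

**Theorem 3** *Let Assumption 1 hold, let $s\le\bar s$, and let $\alpha=\alpha_N\to0$ with $\log(1/\alpha)=O(\log N)$. If $P_\theta(m_N>\tau_N)\le\alpha$ for all $\theta\in\mathcal F(s,L)$, then*

$$r(\tau_N;s,L)\ge E_0(\tau_N-m_N)_+\ge(1-o(1))\,\varphi(s,L,z_\alpha).$$

## 4 An adaptive estimator and its confidence bound

For finitely supported weights put

$$Q(w)=\sum w_k(y_k^2-\sigma^2),\qquad U(h)=\sum\big[(h_k^2-2h_k)y_k^2+2\sigma^2h_k\big].$$

**Algorithm 1** Put $\Gamma=e^{\sqrt\ell}$ and $K_0=\Gamma N^{2/(4\bar s+1)}$. Let $\mathcal K$ consist of the numbers $K_0(1+\delta)^i\le N^2$, $i=0,1,\dots$

1. For $K\in\mathcal K$ compute
$$\nu_K=\frac{\log N}{\log K}-\frac12+\delta,\qquad w_k^K=h_k^{\nu_K,K}1_{k>K/\ell^3},\qquad T_K=\frac{Q(w^K)}{\sqrt2\sigma^2\|w^K\|}.$$

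2. Compute the variance floor
$$\hat R^2=R^2+\sum_{K\in\mathcal K}\min\Big\{\Gamma\big(R^2+\sigma^2\sqrt K\big),\ \frac{\delta^3R^2}{\ell}\,e^{(1-\delta)(T_K)_+^2/2}\Big\}.\tag{12}$$

3. Let $\mathcal H$ consist of the filters $h^{\nu,W}$ with $\nu\in\{\delta,2\delta,\dots\}$, $\nu\le1/\delta$, and $W\in\{2,\dots,N^2\}$. Call $h\in\mathcal H$ *feasible* if $\sigma\|h\|\ge\hat R$. Let $\hat h$ minimize $U$ over the feasible filters, and set
$$\hat\theta=\hat hy.$$

Since $\hat R\le N^{o(1)}$ deterministically, feasible filters exist for large $N$.

Without the floor, step 3 is the classical selection of a Pinsker filter by unbiased risk estimation (see [22, Sec. 3.7]). The exponential in (12) is a version of Robbins' normal mixture of likelihood ratios [19]. The new element is its use as a lower bound on the variance of the estimator.

Put $F(x)=\sqrt{\max(x,\hat R^2)}$. Given a class $\mathcal F(s,L)$ and a level $\alpha$, take $w^\circ$ and $\psi$ from Lemma 1 with $\lambda=z_\alpha$, and define

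$$\tau_N=F\big(U(\hat h)+Q(w^\circ)+(1+2\delta)\psi^2\big)+\sigma\ell^2 .$$

**Theorem 4** *(a) For all $s,L>0$, the estimator of Algorithm 1 satisfies*

$$\sup_{\theta\in\mathcal F(s,L)}E_\theta m_N^2\le(1+o(1))\big(\mathcal P^2(s,L)+R^2\big).$$

*(b) Let $s\le\bar s$, and let $\alpha\in(0,1)$ satisfy $\log(1/\alpha)=O(\log N)$. Then for large $N$ we have $P_\theta(m_N>\tau_N)\le\alpha$ on $\mathcal F(s,L)$, and*

$$r(\tau_N;s,L)\le\big(1+z_\alpha^{-1}+o(1)\big)\,\varphi(s,L,z_\alpha).$$

**Remark:** By (a), the estimator attains Pinsker's constant for every $s<\bar s$ and every $L$. It is rate optimal at $\bar s$ as well if $R=O(N^{-\bar s/(2\bar s+1)})$. Taking $s>\bar s$ in (a) shows that Assumption 1 holds. Hence the constant in Theorem 3 is exact.

## 5 Adaptive estimate of the error

**Algorithm 2**

1. Run Algorithm 1.
2. Let $\hat K$ be the largest $K\in\mathcal K$ with $T_K\ge\ell$, and put $\hat K=K_0$ if there is none.
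3. With $\mathbf 1_K=(1_{k\le K})_{k\ge1}$, set
$$\hat m_N=F\big(U(\hat h)+Q(\mathbf 1_{\hat K})\big).$$

Neither $s$ nor $L$ is used.

**Theorem 5** *For every $s\in(0,\bar s)$ and $L>0$,*

$$r(\hat m_N;s,L)\le(1+o(1))\,\varphi(s,L,\lambda_s).$$

Taking any $s\in(\bar s/2,\bar s)$ shows that $\hat m_N$ satisfies the condition of Theorem 1(a). So one pair attains both bounds of Theorem 1.

**Corollary 2** *Define $\mathcal F(s,L)$ through the trigonometric basis, with $a_k=k$. When restricted to regularities $s>1/2$, Theorems 1–5 hold in the regression model (1). The algorithms are applied to the empirical Fourier coefficients with $k<N$, completed by simulated noise.*

**Comments:** Theorem 1 of [14] asserts a lower bound of order $\rho_s$ for estimating the error of every almost minimax estimator. Theorems 4 and 5 with $s<\bar s<2s$ show that it cannot hold in that generality, already in the sequence model used for its proof. Proposition 1 of [14], from which it is deduced, has the risk at the centre of the class in its denominator. It gives the order $\rho_s$ only if that risk is $O(\rho_s)$. In general it gives $\rho_s^2/(\rho_s+R)$, which is the order of $\varphi(s,L,1)$.

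We make no claim of optimality at $s=\bar s/2$, or at a prescribed single value of $s$ above it. The tuning of the algorithms is chosen for the asymptotic argument, not for moderate sample sizes.

## 6 Proofs of the theorems

We drop the index $N$ from $m_N,\hat m_N,\tau_N$ and take $N$ large. The letters $c,C$ denote positive constants that depend on the fixed parameters but not on $N$ or $\theta$. All remainders are uniform over $\mathcal F(s,L)$.

The function $g(u,t)=t/(\sqrt{u^2+t}+u)$ is increasing in $t$, and convex and decreasing in $u$. For $\kappa\ge1$,

$$\frac t{2\sqrt{u^2+t}}\le g(u,t)\le\frac t{2u},\qquad\sqrt\kappa\le\frac{g(u,\kappa t)}{g(u,t)}\le\kappa,\qquad g(\kappa u,t)\ge\frac{g(u,t)}\kappa.\tag{13}$$

For $s\le\bar s$ and $\lambda\ge1$,

$$R\ge\sigma N^c,\qquad\varphi(s,L,\lambda)\ge c\min(\rho_s,\rho_s^2/R)\ge\sigma N^c.\tag{14}$$

Indeed, $\rho_s^2/(\sigma R)=N^{1/(4s+1)-1/(4\bar s+2)+o(1)}$. So terms of order $\sigma\ell^2$ are always negligible.

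### 6.1 The extremal problem and the prior

**Proof of Lemma 1:** With $w=h^{2s,K}$, the quantity $\sqrt2\lambda\sigma^2\sum a_k^{2s}w_k/\|w\|$ is continuous in $K\ge2$ and of order $\lambda\sigma^2K^{2s+1/2}$. Choose $K^\circ$ at which it equals $L^2$. Then $\theta^\circ$ satisfies both constraints in (9) with equality.

For any $\theta$ obeying these constraints, the Cauchy–Schwarz inequality and (7) give

$$\|\theta\|^2=\sum w_k^\circ\theta_k^2+\sum(1-w_k^\circ)\theta_k^2\le\sqrt2\lambda\sigma^2\|w^\circ\|+L^2(K^\circ)^{-2s},$$

with equality at $\theta^\circ$. This proves (10).

Now let $a_k=k$ and $b=(2s+1)(4s+1)$. Riemann sums give $\|w\|^2\sim8s^2K/b$ and $\sum k^{2s}w_k\sim2sK^{2s+1}/b$. Hence $\lambda\sigma^2(K^\circ)^{2s+1/2}\sim\sqrt b\,L^2$ and $\psi^2\sim(4s+1)L^2(K^\circ)^{-2s}$, which is (6). ∎

Fix $\gamma\in(0,1)$ and let $1\le\lambda\le\ell$. Under the prior $\pi$, let $\theta_k=\pm\sigma u_k$ with independent symmetric signs, where

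$$\sigma^2u_k^2=\gamma(\theta_k^\circ)^2\,1_{k>K^\circ/\ell}.$$

The prior is carried by $\mathcal F(s,L)$. Since $(\theta_k^\circ)^2\le C\psi^2/K^\circ$,

$$t:=\|\theta\|^2=(\gamma+O(1/\ell))\psi^2,\qquad\sum u_k^4\le2\gamma^2\lambda^2,\qquad\max u_k\le N^{-c}.$$

The likelihood ratio of the mixture $P_\pi$ to $P_0$ is $Z=\prod e^{-u_k^2/2}\cosh(u_ky_k/\sigma)$. Put

$$V=\|\hat\theta\|,\qquad d=\hat m-V,\qquad H=1+\sum u_k^4y_k^2/\sigma^2 .$$

Under $P_0$ we have $V=m$ and $d=\hat m-m$. The mean of $H$ is at most $5\lambda^2$ under both $P_0$ and $P_\pi$.

In the next lemma, part (b) is a constrained risk argument in the spirit of [3] and [9]. Part (c) follows the idea of Lemma 2 in [14].

**Lemma 2** *(a) For fixed $q>1$ or $q<0$, $\ E_0Z^q\le2\exp\big(q(q-1)\gamma^2\lambda^2/2\big)$.*

*(b) Let $\lambda\to\infty$. If $P_0(A)\le e^{-(1+o(1))\lambda^2/2}$, then $P_\pi(A)\to0$. Moreover, $P_0(Z<e^{-\gamma\lambda^2/2})\to0$.*

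*(c) We have $E_\pi\big[(m-\sqrt{V^2+t})^2\mid y\big]\le4\sigma^2H$. Consequently,*

$$r(\hat m;s,L)\ge\big[E_0Z\,(d-g(V,t))^2\big]^{1/2}-5\sigma\lambda.\tag{15}$$

**Proof:** (a) Let $\zeta=e^{-u^2/2}\cosh(u\xi)$, with $0\le u\le1$ and $\xi$ standard Gaussian. Then $E\zeta=1$ and $E\zeta^2=\cosh u^2$. Also $e^{-1/2}\le\zeta\le e^{|\xi|}$ and $|\zeta-1|\le Cu^2(1+\xi^2)e^{|\xi|}$. Taylor's formula gives

$$E\zeta^q=1+q(q-1)u^4/4+O(u^6).$$

Multiply over $k$ and use $\sum u_k^6\to0$.

(b) Hölder's inequality with $q=1/\gamma$ gives

$$P_\pi(A)\le(E_0Z^{1/\gamma})^\gamma P_0(A)^{1-\gamma}\le2\exp\big(-((1-\gamma)^2+o(1))\lambda^2/2\big).$$

For the second claim, apply Markov's inequality to $Z^{-q}$, with $q>0$ so small that $(1+q)\gamma<1$.

(c) Since $m^2=V^2+t-2\langle\hat\theta,\theta\rangle$, we have $|m-\sqrt{V^2+t}|\le2|\langle\hat\theta/V,\theta\rangle|$. The left side vanishes if $V=0$.

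Given $y$, the $\theta_k$ are independent, with variances at most $\sigma^2$ and means $\sigma u_k\tanh(u_ky_k/\sigma)$. These means are bounded by $u_k^2|y_k|$. So the conditional second moment of $\langle\hat\theta/V,\theta\rangle$ is at most $\sigma^2H$. Minkowski's inequality now gives (15). ∎

### 6.2 Proof of Theorem 1

(a) Take $\lambda=\lambda_s$ and $A=\{V+|d|>\rho_s\}$. By Markov's inequality,

$$P_0(A)\le N^{o(1)}R^2/\rho_s^2=e^{-(1+o(1))\lambda_s^2/2}.$$

So $P_\pi(A)\to0$. Since $\rho_s=o(\psi)$, outside $A$ we have

$$g(V,t)-d\ge\sqrt t-\rho_s=(\sqrt\gamma+o(1))\psi .$$

Apply (15), use $\psi\ge\varphi$, and let $\gamma\uparrow1$.

(b) It suffices to consider $s$ in a compact interval $I\subset(\bar s/2,\bar s)$. Uniformly on $I$, we have $\lambda_s^2=2\log\ell+o(1)$ and $\psi=o(R)$.

Suppose that, along a subsequence, the part of the set in (b) lying in $I$ has outer measure bounded away from zero. It then contains $M=\lceil\ell^\gamma\rceil$ points $s_1<\dots<s_M$ with gaps at least $c\ell^{-\gamma}$. Let $K_i^\circ,t_i,Z_i,\varphi_i$ correspond to $(s_i,\lambda_{s_i})$.

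By Lemma 1, the ratios $K_i^\circ/K_{i+1}^\circ$ and $t_i/t_{i+1}$ are at least $c\exp(c\ell^{1-\gamma})$. The $i$-th prior involves only the coordinates $K_i^\circ/\ell<k<2K_i^\circ$. These ranges are disjoint, so the $Z_i$ are independent under $P_0$.

Choose $q\in(1,2]$ with $q\gamma<1$. By Lemma 2(a),

$$M^{-q}\sum_iE_0Z_i^q\le C\ell^{\gamma(q-1)(q\gamma-1)}\to0 .$$

In particular $\max_iZ_i/M\to0$ in $L_q(P_0)$. The von Bahr–Esseen inequality [1] states that $E|\sum X_i|^q\le2\sum E|X_i|^q$ for independent centred variables. Applied to $Z_i-1$, it shows that

$$\bar Z:=\frac1M\Big(\sum_iZ_i-\max_iZ_i\Big)\to1\quad\text{in }L_q(P_0).\tag{16}$$

Fix $\eta\in(0,1)$ and put $g_i=g(V,t_i)$. By (13), $g_i/g_{i+1}\ge\sqrt{t_i/t_{i+1}}\to\infty$, uniformly in $i$ and $V$. Hence $\eta g_i<d<2g_i$ for at most one index $i$. For all other indices, $|d-g_i|\ge(1-\eta)g_i$. Again by (13),

$$\frac{g_i^2}{\varphi_i^2}\ge(\gamma^2-o(1))\frac{g^2(V,t_i)}{g^2(R,t_i)}\ge(\gamma^2-o(1))\frac{R^2}{V^2+\eta R^2}.$$

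Applying (15) to each $s_i$ and averaging, we obtain

$$\kappa^2+o(1)\ge\frac1M\sum_iE_0\frac{Z_i(d-g_i)^2}{\varphi_i^2}\ge(1-\eta)^2(\gamma^2-o(1))\,E_0\Big[\bar Z\,\frac{R^2}{V^2+\eta R^2}\Big].$$

The last fraction is at most $1/\eta$, so (16) allows us to replace $\bar Z$ by $1$. Jensen's inequality and Assumption 1 then give $\kappa^2\ge(1-\eta)^2\gamma^2/(1+\eta)$. This is false for $\gamma$ close to $1$ and $\eta$ close to $0$. ∎

### 6.3 Proofs of Theorems 2 and 3

For Theorem 2, take $\lambda^2=2p\ell$ and

$$A=\{V>R\}\cup\{|d|>\varphi(s,L,1)\}.$$

Then $P_0(A)\le2e^{-\lambda^2/2}$, so $P_\pi(A)\to0$. By (10) and (13), $\varphi(s,L,1)=o(\varphi(s,L,\lambda))$. Outside $A$ we therefore have $g(V,t)-d\ge(\gamma-o(1))\varphi(s,L,\lambda)$. Apply (15) and let $\gamma\uparrow1$. ∎

For Theorem 3, take $\lambda=z_\alpha$ and put

$$G=\big\{\tau\ge\sqrt{V^2+t}-3\sigma\ell\big\},\qquad A=G^c\cap\{H\le\ell^2\}\cap\{Z\ge(\alpha/2)^\gamma\}.$$

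By Lemma 2(c), $P_\pi(m>\tau\mid y)\ge5/9$ on $A$. The coverage condition gives $\alpha\ge\frac59(\alpha/2)^\gamma P_0(A)$, so $P_0(A)\to0$. Also $P_0(H>\ell^2)\le5z_\alpha^2/\ell^2\to0$. Together with Lemma 2(b), this shows that $P_0(G)\to1$.

Thus $E_0[V\mid G]\le(1+o(1))R$. By Jensen's inequality and (13),

$$E_0(\tau-m)_+\ge P_0(G)\,g\big(E_0[V\mid G],t\big)-3\sigma\ell\ge(\gamma-o(1))\varphi(s,L,z_\alpha).$$

Let $\gamma\uparrow1$. ∎

### 6.4 Technical lemmas

Fix $\theta\in\mathcal F(s,L)$ and write

$$S(v)=\sigma^2\sum v_k(\xi_k^2-1),\qquad\Lambda(v)=\sigma\sum v_k\theta_k\xi_k,$$

$$B(w)=\sum(1-w_k)\theta_k^2,\qquad\mathcal R^2(h)=\|(1-h)\theta\|^2+\sigma^2\|h\|^2 .$$

We use Lemma 1 of Laurent and Massart [17]: for finitely supported $v$ with $0\le v_k\le1$, and $x>0$,

$$P\big(S(v)\ge2\sigma^2(\|v\|\sqrt x+x)\big)\le e^{-x},\qquad P\big(S(v)\le-2\sigma^2\|v\|\sqrt x\big)\le e^{-x}.\tag{17}$$

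Let $\mathcal G$ be the event that, for all $K\in\mathcal K$ and all $h\in\mathcal H$ with $\sigma\|h\|\ge R$,

- $|S(v)|\le\sigma^2\ell\|v\|$ for $v=h,\ h^2,\ w^K,\ \mathbf 1_K$;
- $|\Lambda(v)|\le\sigma\ell\|v\theta\|$ for $v=1-h,\ h(1-h),\ w^K,\ 1-\mathbf 1_K$, and, when $\tau$ is considered, $v=1-w^\circ$.

All sequences in the first list have norm at least $N^c$. In particular, $\nu_K\ge\delta$ gives $\|w^K\|\ge c\delta\sqrt K$. By (17) and the Gaussian tail bound,

$$P_\theta(\mathcal G^c)\le N^3e^{-\ell^2/9}.\tag{18}$$

The fourth moments of $m$, $\hat m$ and $\tau$ are at most $N^C$. So the contribution of $\mathcal G^c$ to each quadratic risk is smaller than any power of $N$, and we omit it below.

**Lemma 3** *Let $\mu_K=E_\theta T_K$ and $\bar K=\ell^3N^{2/(4s+1)}$.*

*(a) $\operatorname{Var}T_K\le1+N^{-c}\mu_K$. On $\mathcal G$, $T_K\ge\ell$ implies $\mu_K\ge\ell/5$, and $T_K<\ell$ implies $\mu_K\le2\ell$.*

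*(b) $\mu_K\le1/\ell$ for $K\ge\bar K$.*

*(c) $E_\theta\hat R^2\le(1+o(1))R^2+o(\mathcal P^2(s,L))$.*

**Proof:** (a) We have

$$T_K-\mu_K=\frac{S(w^K)}{\sqrt2\sigma^2\|w^K\|}+\frac{\sqrt2\Lambda(w^K)}{\sigma^2\|w^K\|}.\tag{19}$$

The two terms are uncorrelated. The first has variance $1$. The second is Gaussian, with variance at most $2\sqrt2\mu_K/\|w^K\|\le N^{-c}\mu_K$. On $\mathcal G$,

$$|T_K-\mu_K|\le\ell/\sqrt2+\ell\sqrt{N^{-c}\mu_K}\le3\ell/4+\mu_K/10,$$

which gives both implications.

(b) For $K\ge\bar K$,

$$\mu_K\le\frac{C(K/\ell^3)^{-2s}}{\sigma^2\delta\sqrt K}\le\frac C{\delta\ell^{3/2}}\le\frac1\ell .$$

(c) The grid has at most $C\ell/\delta$ points. If $s\ge\bar s$, none of them is below $\bar K$. If $s<\bar s$, the terms of (12) with $K<\bar K$ add up to at most $N^{o(1)}(R^2+\rho_s^2)=o(\mathcal P^2)$.

Now let $K\ge\bar K$ and $0\le x\le\ell$. By (b), (17) and (19),

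$$P(T_K>x+2/\ell)\le e^{-x^2/2}+e^{-\ell^2/2},$$

and hence $P(T_K>x)\le Ce^{-x^2/2}$.

When $T_K\ge\ell$, the minimum in (12) equals its first entry, so $T_K$ may be replaced there by $\min(T_K,\ell)$. The mean of the $K$-th term is therefore at most

$$\frac{\delta^3R^2}\ell\Big(1+C\int_0^\ell xe^{-\delta x^2/2}dx\Big)\le\frac{C\delta^2R^2}\ell .$$

These terms add up to $O(\delta R^2)$. ∎

**Lemma 4** *The following hold on $\mathcal G$.*

*(a) $m\le\mathcal R(h)+C\sigma\ell$ for every feasible $h$.*

*(b) Let $w$ be $w^\circ$ or one of the $\mathbf 1_K$, $K\in\mathcal K$, and let $x\in\mathbb R$. Put $X=F(U(\hat h)+Q(w)+x)$. There is $\beta\in[1-\delta,1+\delta]$ such that, with $D=x+S(w)-\beta B(w)$,*

$$|X-m|\le g(\hat R,|D|)+C\sigma\ell .$$

*If $D\ge0$, then also $X\ge m-C\sigma\ell$.*

**Proof:** Expanding the squares gives

$$\|hy-\theta\|^2=\mathcal R^2(h)+\big[S(h^2)-2\Lambda(h(1-h))\big],\tag{20}$$

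$$U(h)+Q(w)=\|hy-\theta\|^2+S(w)-B(w)-2\Lambda(1-w)+\big[2\Lambda(1-h)-2S(h)\big].\tag{21}$$

On $\mathcal G$, both brackets are $O(\sigma\ell\mathcal R(h))$ for feasible $h$. By (20),

$$|m-\mathcal R(\hat h)|\le C\sigma\ell,\qquad\text{so}\qquad m\ge\hat R-C\sigma\ell\ge R/2.\tag{22}$$

With $w=0$, the two identities show that $U(h)=\mathcal R^2(h)+O(\sigma\ell\mathcal R(h))$, up to a term independent of $h$. So $U(\hat h)\le U(h)$ implies $\mathcal R(\hat h)\le\mathcal R(h)+C\sigma\ell$. This proves (a).

For (b), note that

$$2|\Lambda(1-w)|\le2\sigma\ell\sqrt{B(w)}\le\delta B(w)+\sigma^2\ell^2/\delta,$$

and that $\sigma\ell/\delta\le m$ by (14) and (22). Hence (21) gives

$$U(\hat h)+Q(w)+x=m_1^2+D,\qquad m_1^2=m^2+O(\sigma\ell m),$$

for a suitable $\beta$. By (22), $|F(m_1^2)-m|\le C\sigma\ell$.

Finally, $F$ is nondecreasing, $F\ge\hat R$, and $F^2$ is 1-Lipschitz. Thus $|F(m_1^2+D)-F(m_1^2)|\le g(\hat R,|D|)$, and both claims follow. ∎

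### 6.5 Proof of Theorem 4

(a) Let $W^\circ\asymp N^{1/(2s+1)}$ attain the minimum that defines $\mathcal P^2$. Let $\nu$ be the least multiple of $\delta$ with $\nu\ge s$. Let $W$ be the least integer $W\ge W^\circ$ for which $h=h^{\nu,W}$ is feasible. It exists because $\sigma^2\|h^{\nu,N^2}\|^2\ge cN$.

Either $W=\lceil W^\circ\rceil$ or $\sigma\|h^{\nu,W-1}\|<\hat R$. By (8),

$$\sigma\|h\|\le(1+o(1))\max\big(\sigma\|h^{s,W^\circ}\|,\hat R\big).$$

Since $h\ge h^{s,W^\circ}$, inequality (7) gives $\mathcal R^2(h)\le(1+o(1))(\mathcal P^2+\hat R^2)$. Now apply Lemma 4(a) and Lemma 3(c).

(b) Use Lemma 4(b) with $w=w^\circ$ and $x=(1+2\delta)\psi^2$. By (7),

$$0\le\beta B(w^\circ)\le(1+2\delta)L^2(K^\circ)^{-2s}.\tag{23}$$

With (10), this gives

$$\sqrt2z_\alpha\sigma^2\|w^\circ\|+S(w^\circ)\le D\le(1+2\delta)\psi^2+S(w^\circ).$$

By (17), the left side is negative with probability at most $e^{-z_\alpha^2/2}=\alpha/2$. When it is nonnegative and $\mathcal G$ holds, $\tau\ge m$. Since $P(\mathcal G^c)\le\alpha/2$ by (18), the coverage follows.

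On $\mathcal G$ we also have $|D|\le(1+2\delta)\psi^2+|S(w^\circ)|$. By (13) and (14),

$$|\tau-m|\le\big(1+o(1)+|S(w^\circ)|/\psi^2\big)\varphi(s,L,z_\alpha).$$

It remains to note that $[ES^2(w^\circ)]^{1/2}=\sqrt2\sigma^2\|w^\circ\|\le\psi^2/z_\alpha$. ∎

### 6.6 Proof of Theorem 5

Let $\psi,\varphi,K^\circ,w^\circ$ correspond to $\lambda=\lambda_s$, and note that $\lambda\to\infty$. Apply Lemma 4(b) with $w=\mathbf 1_{\hat K}$ and $x=0$. It suffices to prove

$$E_\theta\big[g^2(\hat R,|D|)1_{\mathcal G}\big]\le(1+o(1))\varphi^2.\tag{24}$$

We shall use the following consequence of (13):

$$g(\hat R,|D|)\le\frac{|D|}{\psi^2}\cdot\frac{\sqrt{R^2+\psi^2}}{\hat R}\cdot\varphi.\tag{25}$$

*Step 1: the energy beyond $\hat K$.* On $\mathcal G$ we have $\hat K\le\bar K$, by Lemma 3. For grid points $K\in(\hat K,4\bar K]$ we have $\mu_K\le2\ell$ and $\nu_K\ge s$. Therefore

$$\sum_{K/\ell^3<k\le K/2}\theta_k^2\le C\ell\sigma^2\sqrt K .$$

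Each interval $(J/2,J]$ with $\hat K<J\le\bar K$ lies in such a range, for a grid point $K\in[2J,4J]$. Summing over dyadic intervals and using $|S(\mathbf 1_{\hat K})|\le\sigma^2\ell\sqrt{\hat K}$, we get on $\mathcal G$

$$|D|\le(1+\delta)\sum_{k>J}\theta_k^2+C\ell\sigma^2\sqrt J\qquad\text{for }\hat K\le J\le\bar K.\tag{26}$$

The choice $J=\bar K$ gives $|D|\le C\ell^3\psi^2$.

*Step 2: strong evidence of roughness.* Let $K^*$ be the least grid point with $K^*\ge K^\circ$, and put $J=K^*/\ell^3$. Since $s<\bar s$, we have $K^*\sim K^\circ$ and $K_0\le J\le\bar K$.

Let $\mathcal A$ be the event that, for some $K\ge J$, the minimum in (12) equals its first entry. The factor $\Gamma$ exceeds every power of $\ell$, so on $\mathcal A$

$$\hat R^2\ge\Gamma(R^2+\sigma^2\sqrt J)\ge\sqrt\Gamma\,(R^2+\psi^2).$$

By (25), $g(\hat R,|D|)\le C\ell^3\Gamma^{-1/4}\varphi=o(\varphi)$ on $\mathcal G\cap\mathcal A$.

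*Step 3: the remaining energy.* Write $T=T_{K^*}$ and $\mu=\mu_{K^*}$. Outside $\mathcal A$ we have $T_K<\ell$ for all $K\ge J$, and so $\hat K\le J$. We may assume $\mu\le2\ell$, because otherwise $\mathcal G\setminus\mathcal A$ is empty.

Since $\lambda\to\infty$, we have $K^*\le N^{2/(4s+1)}$. Thus $\nu_{K^*}\ge2s$, and also $\nu_{K^*}\to2s$. It follows that $h^{\nu_{K^*},K^*}\ge w^\circ$ and, by (8), that $\|w^{K^*}\|\le(1+o(1))\|w^\circ\|$. By (7),

$$\sum_{k>J}\theta_k^2\le\sqrt2\sigma^2\|w^{K^*}\|\mu+L^2(K^\circ)^{-2s}.$$

Moreover, $\ell\sigma^2\sqrt J=o(\psi^2)$. Put $\kappa=\max(1,\mu/\lambda)$. Then (10), (13) and (26) give, on $\mathcal G\setminus\mathcal A$,

$$|D|\le(1+o(1))\kappa\psi^2,\qquad g(\hat R,|D|)\le(1+o(1))\kappa\varphi.\tag{27}$$

*Step 4: weak evidence of roughness.* Fix $\eta>0$. If $\mu\le(1+\eta)^2\lambda$, then (27) bounds the contribution of $\mathcal G\setminus\mathcal A$ to (24) by $((1+\eta)^4+o(1))\varphi^2$.

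Suppose instead that $\mu>(1+\eta)^2\lambda$, and let $\mathcal E=\{T\ge\mu/(1+\eta)\}$. By Lemma 3(a), $\operatorname{Var}T\le2$, so $P(\mathcal E^c)\le C_\eta/\mu^2$. By (27), the event $(\mathcal G\setminus\mathcal A)\cap\mathcal E^c$ contributes at most $C_\eta\varphi^2/\lambda^2=o(\varphi^2)$.

On $\mathcal E$ we have $T\ge(1+\eta)\lambda$, and hence $(1-\delta)T^2/2\ge\lambda^2/2+c_\eta\mu^2$. By (11), $e^{\lambda^2/2}=\ell(1+\rho_s^2/R^2)$. On $\mathcal E\setminus\mathcal A$, the term $K^*$ of (12) therefore gives

$$\hat R^2\ge\delta^3(R^2+\rho_s^2)e^{c_\eta\mu^2}\ge c\mu^{-7}e^{c_\eta\mu^2}(R^2+\psi^2).$$

Here we used $1/\delta\le\lambda^2\le\mu^2$ and $\psi^2\le C\lambda\rho_s^2$. By (25) and (27), on $(\mathcal G\setminus\mathcal A)\cap\mathcal E$,

$$g(\hat R,|D|)\le C\mu^{9/2}e^{-c_\eta\mu^2/2}\varphi=o(\varphi),$$

uniformly for $\mu\ge\lambda$. Since $\eta$ is arbitrary, (24) follows. ∎

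### 6.7 Translation to the regression model

We prove Corollary 2. Let $e_1=1$, $e_{2j}=\sqrt2\cos2\pi jx$ and $e_{2j+1}=\sqrt2\sin2\pi jx$. The functions $e_1,\dots,e_{N-1}$ are orthonormal for the empirical scalar product on the grid.

Put $y_k=N^{-1}\sum_iY_ie_k(i/N)$ for $k<N$, and simulate $y_k=\sigma\xi_k$ for $k\ge N$. This is model (2) with a mean $\theta'$ supported on $k<N$.

The positive frequencies in a block $jN\le k<(j+1)N$ are distinct modulo $N$. So the empirical norm of the corresponding part of $f$ is at most $\sqrt2$ times its $L_2$-norm. For $s>1/2$, the Cauchy–Schwarz inequality over blocks gives

$$\|\theta'-\theta\|\le CLN^{-s}\Big(\sum_{j\ge1}j^{-2s}\Big)^{1/2}=o(\sigma).$$

This has three consequences:

- $m$ differs from $\|\hat\theta-\theta'\|$ by $o(\sigma)$;
- $\theta'\in\mathcal F(s,CL)$;
- for $K\le CN^{2/3}$, inequality (7) holds for $\theta'$ with an extra factor $1+O(N^{-c})$.

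In Sections 6.4–6.6, membership in the class of exact radius $L$ is used only through (7), at $K^\circ$ and $W^\circ$. Both are $O(N^{2/3})$. The extra factor is absorbed by the $o(1)$ terms and by the margin $2\delta$ in (23). The change in $m$ is absorbed by the term $\sigma\ell^2$ in $\tau$ and by (14). So Theorems 4 and 5 carry over.

The lower bounds use only $\theta=0$ and priors supported on $k<2K^\circ<N$. For such signals, both models consist of the observations $(y_k)_{k<N}$ of (2) together with independent noise. So Theorems 1–3 carry over as well. ∎
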